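# Learning Regular Choice Models: Tight Bounds from Fourier Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many purchases are needed to learn a choice model that has no parametric form? We show that the answer is governed by the order $k$ up to which the model satisfies the Block–Marschak inequalities. Order one is regularity, and all orders together characterize ranking models. With no inequalities, exponentially many queries are needed, which refutes a recent claim that every choice function is efficiently learnable. For $1\le k\le\ln(1/\varepsilon)$, the optimal number of purchases for squared error $\varepsilon$ on uniform assortments is $\exp(\Theta(k\varepsilon^{-1/(2k)}))$, however large the number $n$ of products. For total variation error, with products offered independently with probability $p\le1/2$, it is $n\,(1/p)^{\tilde\Theta(\varepsilon^{-1/k})}$ for each fixed $k$, up to a factor $\log n$. Thus regularity alone removes the curse of dimensionality.

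## 1 Introduction

Non-parametric choice models, such as distributions over rankings (Farias et al., 2013) and decision forests (Chen and Mišić, 2022), protect a retailer against a wrong functional form. Their drawback is that $n$ products give $2^n$ assortments. The basic question is how little one can assume about customers and still predict their choices on unseen assortments.

Song et al. (2024) proposed studying this question with discrete Fourier analysis. They claimed that no assumption is needed: every choice function is close to a sparse polynomial and can be learned from $\mathsf{poly}(\log n,1/\varepsilon)$ purchases. We show that this claim is false, and determine what is true in its place.

The weakest standard axiom of choice is *regularity*: adding a product never raises the probability of another option. It is the first of a sequence of inequalities due to Block and Marschak (1960). We call a model *$k$-regular* if it satisfies those of order at most $k$. Such a model need not come from utility maximization. Write

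$$\Lambda_2=k\,\varepsilon^{-1/(2k)},\qquad \Lambda_1=k\,\varepsilon^{-1/k}.$$

We prove the following bounds on the number of purchases needed to learn a $k$-regular model to error $\varepsilon$. The lower bounds hold for $\varepsilon\le c^k$ and large $n$, where $c>0$ is an absolute constant.

| Error | Assortments | Sufficient | Necessary |
|---|---|---|---|
| squared | uniform | $e^{O(\Lambda_2)}$ | $e^{\Omega(\Lambda_2)}$ |
| total variation | independent offers, probability $p\le\frac12$ | $n\log n\,(1/p)^{O(\Lambda_1\log^3(1/\varepsilon))}$ | $n\,(1/p)^{\Omega(\Lambda_1)}$ |
| total variation | worst product distribution | $n^{O(\Lambda_1\log(1/\varepsilon))}$ | $n^{\Omega(\Lambda_1)}$ |

Our first contribution is the first row, which is tight up to the constant in the exponent and does not involve $n$. It gives $e^{\Theta(1/\sqrt\varepsilon)}$ for regular models. At $k=\lfloor\ln(1/\varepsilon)\rfloor$ it gives $\mathsf{poly}(1/\varepsilon)$, which covers ranking models. The proof starts from a conservation law: the demand that a product takes from other options equals its own sales. Higher-order versions of this law assign a cost to each Fourier base, and an entropy argument counts the bases of low cost.

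Squared error says little when all market shares are small. Our second contribution treats total variation, which controls the error in expected revenue for all bounded prices at once. We show that, for fixed $p$ and $\varepsilon$, a nearly linear number of passively observed purchases suffices. The exponents in the last two rows are tight up to the displayed powers of $\log(1/\varepsilon)$. We also show that some assumption on the assortment distribution is necessary.

### 1.1 Related works

Falmagne (1978) proved that the Block–Marschak inequalities characterize ranking models. Our conservation law is the flow identity in the proof by Fiorini (2004). McClellon (2015) studies representations of models that satisfy only some of the inequalities, and Berbeglia and Joret (2020) study assortment optimization under regularity. The learning results of Chierichetti et al. (2018, 2024) and Susan et al. (2022) assume a ranking model. We know of no earlier sample complexity bounds for regular models.

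From Song et al. (2024) we take the vector-valued Fourier formulation and the level-by-level search for important bases. Such a search also appears in the work of Feldman and Kothari (2014) on coverage functions. Our counterexample does not affect ranking models or forests with few leaves.

The closest techniques concern real-valued set functions. Feldman and Vondrák (2015, 2016) approximate submodular and XOS functions by polynomials and juntas, using the boosting lemma of Goemans and Vondrák (2006). Fact 1 below is a moment form of that lemma. The total purchase probability of a regular model is XOS, so their algorithm learns this one quantity from $2^{O(1/\varepsilon)}\log n$ examples. We learn the whole model from $2^{O(1/\sqrt\varepsilon)}$ purchases. Lemma 5 is a higher-order form of the smoothing argument of Feldman et al. (2017). Our lower bounds hide random signs in a smooth function, as in Feldman et al. (2013).

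Lemma 6 is a real-valued, biased analogue of the concentration theorem of Kelman et al. (2020), with a weaker logarithmic factor. Like their work and that of Bourgain and Kalai (1997), it combines random partitions with hypercontractivity. Eskenazis and Ivanisvili (2022) used a related summability inequality for learning.

Section 2 gives definitions. Section 3 establishes the Fourier structure, Section 4 the algorithms, and Section 5 the lower bounds. Two proofs are deferred to the appendix.

## 2 Preliminaries

### 2.1 Choice functions

An assortment is a set $x\subseteq[n]$, identified with its indicator vector. The no-purchase option $0$ is always available. We write $x\cup j$ for $x\cup\{j\}$.

**Definition 1.** *A choice function assigns to each $x$ a probability vector $f(x)=(f_0(x),\dots,f_n(x))$ supported on $x\cup0$.*

Let $\Delta_jF(x)=F(x\setminus j)-F(x\cup j)$ and $\Delta_J=\prod_{j\in J}\Delta_j$. For disjoint $x,J\subseteq[n]$ and $i\in x\cup0$, put

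$$K_i(x,J)=\Delta_Jf_i(x)=\sum_{T\subseteq J}(-1)^{|T|}f_i(x\cup T),\qquad W(x,J)=\sum_{i\in x\cup0}K_i(x,J).$$

**Definition 2.** *A choice function is $k$-regular if $K_i(x,J)\ge0$ whenever $|J|\le k$.*

Order one is regularity. Order two adds that a new product takes less demand from $i$ when the assortment is larger. In a ranking model, $K_i(x,J)$ is the probability that $i$ is the best option in $x\cup 0$ and every product of $J$ is ranked above $i$. Ranking models are therefore $k$-regular for all $k$. Mixtures of $k$-regular functions are $k$-regular.

For $j\notin x\cup J$, the definition gives

$$K_i(x,J)=K_i(x\cup j,J)+K_i(x,J\cup j).\tag{1}$$

### 2.2 Discrete Fourier Analysis

Let $\mu$ offer each product $j$ independently with probability $p_j\in(0,1)$. We write $\mu_p$ when all $p_j=p$. Set $\sigma_j=\sqrt{p_j(1-p_j)}$. The *bases*

$$\chi_U(x)=\prod_{j\in U}(p_j-x_j)/\sigma_j$$

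are orthonormal under $\mu$. A real- or vector-valued $F$ has coefficients $\widehat F(U)=\mathbb E_\mu[F\chi_U]$, and

$$\Big(\prod_{j\in J}\sigma_j\Big)\Delta_JF=\sum_{U\supseteq J}\widehat F(U)\chi_{U\setminus J}.\tag{2}$$

We write $F^{=r}$ and $F^{\le r}$ for the parts of degree $r$ and at most $r$. A function is *$s$-sparse* if it has at most $s$ nonzero coefficients. For real $F$, let $\|F\|_q=(\mathbb E_\mu|F|^q)^{1/q}$.

The *$L_2$ error* of a hypothesis $h$ is $\mathbb E_\mu\|f(x)-h(x)\|_2^2$. Its *$L_1$ error* is $\mathbb E_\mu\|f(x)-h(x)\|_1$, which is twice the average total variation distance.

**Fact 1.** *Let $F\ge0$ be non-increasing, let $\ell\geq 1$ be an integer, and let $\mu'$ have marginals $p_j/\ell$. Then $\|F\|_\ell\le\mathbb E_{\mu'}F$.*

*Proof.* We can couple $x\sim\mu$ so that it contains independent sets $y_1,\dots,y_\ell\sim\mu'$. Then $F(x)^\ell\le F(y_1)\cdots F(y_\ell)$. Take expectations. □

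The next fact follows directly from the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10).

**Fact 2.** *If all $p_j\in[p,1-p]$ and $1<q<2$, then every real $F$ satisfies*
$$\|F^{=r}\|_2\le\big(\sqrt{q-1}\;p^{1/q-1/2}\big)^{-r}\|F\|_q.$$

## 3 Fourier Representation of Regular Choice Models

We first show that an assumption is needed. We then treat the two measures of error in turn.

### 3.1 Arbitrary Choice Functions

**Proposition 1.** *Let $n\ge3$ be odd and $\mu=\mu_{1/2}$. Some choice function has $L_2$ error at least $1/16$ against every $(2^{n-1}-2)$-sparse function. Moreover, every algorithm making at most $2^{n-2}$ exact evaluations has, on some choice function, error at least $1/32$ with probability at least $1/2$.*

*Proof.* Let $f_1=x_1(1+b)/2$ and $f_0=1-f_1$, where $b$ is a $\pm1$-valued function of $x_2,\dots,x_n$.

The inner product function $b=(-1)^{x_2x_3+\dots+x_{n-1}x_n}$ has all coefficients of magnitude $2^{-(n-1)/2}$. Hence $\widehat{f_1}(U)^2=2^{-n}/8$ for all $U\ne\emptyset,\{1\}$. The sparse function misses at least $2^{n-1}$ of these.

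Now choose $b$ uniformly at random. At least $2^{n-2}$ of its values are never queried. With probability at least $1/2$, the hypothesis is off by at least $1/2$ on half of the corresponding assortments. These form at least $1/8$ of the cube. □

Thus Theorems 4 and 7 of Song et al. (2024) fail as stated. Their argument takes binary choice trees to have one internal node per level. The representation theorem that they invoke (Chen et al., 2019) uses general trees.

### 3.2 Approximation in Squared Error

For the rest of Section 3, $f$ is $k$-regular. We begin with the conservation law.

**Lemma 1.** *Let $1\le t\le k$, $|J|=t$ and $x\cap J=\emptyset$.*

1. $W(x,J)=-\sum_{j\in J}\Delta_Jf_j(x)=\sum_{j\in J}K_j(x\cup j,J\setminus j)$*, and* $\|\Delta_Jf(x)\|_2^2\le2W(x,J)^2$.
2. *$W(x,J)$ is non-increasing in $x$, and $W(x,J)\le W(x,J\setminus j)$ for $j\in J$.*
3. *For every $R\subseteq[n]$, $\ \sum_{J\subseteq R,\,|J|=t}W(R\setminus J,J)\le1$.*

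*Proof.* The coordinates of $\Delta_Jf(x)$ sum to zero, because those of $f$ sum to one. The coordinates in $x\cup0$ are nonnegative and sum to $W(x,J)$. Coordinate $j\in J$ equals $-K_j(x\cup j,J\setminus j)\le0$, and all others vanish. This proves part 1.

For $|J'|<k$, identity (1) shows that $K_i(x,J')$ is non-increasing in $x$ and is at least $K_i(x,J'\cup j)$. Together with part 1, this gives part 2.

Let $s_t$ be the sum in part 3, so $s_0=1$. By part 1,
$$s_t=\sum_{J'\subseteq R,\,|J'|=t-1}\ \sum_{j\in R\setminus J'}K_j(R\setminus J',J')\le s_{t-1}.\qquad□$$

In this subsection, Fourier coefficients are taken under $\mu_{1/2}$. We control them through assortments of half that density. For $|J|\le k$, define

$$\pi_J=4^{-|J|}\,\mathbb E_{y\sim\mu_{1/4}}W(y\setminus J,J).$$

Thus $\pi_{\{j\}}$ is the market share of $j$ under $\mu_{1/4}$. We have

$$\sum_{|J|=t}\pi_J\le1\quad(t\le k),\qquad \pi_J\le\pi_{J\setminus j}.\tag{3}$$

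The first inequality averages Lemma 1(3) over $R\sim\mu_{1/4}$. The second follows from Lemma 1(2) by keeping only the sets $y\not\ni j$ in the definition of $\pi_{J\setminus j}$.

Define the *cost* of a base, with $1/0=\infty$, and the family of cheap bases:

$$c(U)=\sum_{J\subseteq U,\ |J|=\min(|U|,k)}\frac1{\pi_J},\qquad \mathcal F(B)=\{U:c(U)\le B\}.$$

By (3), $\mathcal F(B)$ is closed under taking subsets. The next two lemmas show that it captures most of the Fourier weight and is small.

**Lemma 2.** *For $B\ge1$, $\ \sum_{U\notin\mathcal F(B)}\|\widehat f(U)\|_2^2\le3\cdot4^k/B$.*

*Proof.* Let $1\le|J|=t\le k$. By (2), Lemma 1, and Fact 1 with $\ell=2$,

$$\sum_{U\supseteq J}\|\widehat f(U)\|_2^2=4^{-t}\,\mathbb E\|\Delta_Jf\|_2^2\le2\cdot4^{-t}\,\mathbb E\,W(x\setminus J,J)^2\le2\cdot4^t\pi_J^2.\tag{4}$$

In particular, bases of infinite cost have coefficient zero. Divide (4) by $\pi_J$ when $\pi_J>0$, sum over $J$, and use (3). This gives
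$$\sum_{U\ne\emptyset,\ c(U)<\infty}c(U)\|\widehat f(U)\|_2^2\le\sum_{t=1}^k2\cdot4^t\le3\cdot4^k.$$
Since $c(\emptyset)=1$, the lemma follows. □

**Lemma 3.** *Let $B\ge1$ and $D=2kB^{1/(2k)}$. Every member of $\mathcal F(B)$ has size at most $D$, and $|\mathcal F(B)|\le2e^{2D}$.*

*Proof.* Let $N_d$ count the members of size $d$. For $d\le k$, (3) gives $N_d\le B$. These sizes contribute at most $(k+1)B\le e^{2D}$ members.

Suppose $d>k$ and $N_d>0$. Choose a uniform member $U$ of size $d$, and list it in a uniform order $u_1,\dots,u_d$. Let $J=\{u_1,\dots,u_k\}$, and let $\mathsf H$ denote entropy. By (3), Gibbs' inequality and Jensen's inequality,

$$\mathsf H(J)\le\mathbb E\ln\frac1{\pi_J}\le\ln\mathbb E\frac1{\pi_J}\le\ln\frac{B}{\binom dk}.$$

The sequence is exchangeable, so $\mathsf H(u_r\mid u_1,\dots,u_{r-1})$ is non-increasing in $r$. Therefore

$$\ln(N_d\,d!)=\mathsf H(u_1,\dots,u_d)\le\frac dk\mathsf H(u_1,\dots,u_k)\le\frac dk\ln\frac{k!\,B}{\binom dk}.$$

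Using $k!\le k^k$, $\binom dk\ge(d/k)^k$ and $d!\ge(d/e)^d$, we get

$$N_d\le\big(ek^2B^{1/k}/d^2\big)^d\le(D/d)^{2d}.$$

This forces $d\le D$. Also, $\sum_{d>k}N_d\le\sum_d(D^d/d!)^2\le e^{2D}$. □

**Example 1.** *Take $k=1$ and number the products by decreasing share. Then $1/\pi_{\{j\}}\ge j$, so a cheap base is a set of distinct positive integers with sum at most $B$. There are $e^{O(\sqrt B)}$ such sets, as for integer partitions. Counting all subsets of $B$ products of size $O(\sqrt B)$ would lose a factor $\log B$ in the exponent.*

Taking $B=3\cdot4^k/\varepsilon$ gives $D\le7\Lambda_2$ and proves our first theorem.

**Theorem 1.** *Let $0<\varepsilon<1$. Under the uniform distribution, every $k$-regular choice function is within $L_2$ error $\varepsilon$ of a $2e^{14\Lambda_2}$-sparse function of degree at most $7\Lambda_2$.*

### 3.3 Approximation in Total Variation

Products with small shares can no longer be ignored, so we give each option its own family of bases. Let $\mu$ be any product distribution, let $0<\varepsilon<1/3$, and let $1\le k\le\ln(1/\varepsilon)$. Define

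$$G_0=f_0,\qquad G_i(x)=p_if_i(x\cup i)\quad(i\ge1).$$

Each $G_i$ is nonnegative and non-increasing. For $i\ge1$ it does not depend on $x_i$.

**Lemma 4.** *We have $\sum_i\|G_i\|_4\le4$. For $1\le t\le k$,*
$$\sum_i\sum_{|J|=t}\Big(\prod_{j\in J}p_j\Big)\|\Delta_JG_i\|_1\le1.$$

*Proof.* Fact 1 with $\ell=4$ gives $\|G_i\|_4\le\mathbb E_{\mu'}G_i\le4\,\mathbb E_{\mu'}f_i$. Sum over $i$. The displayed sum equals $\mathbb E_{R\sim\mu}\sum_{J\subseteq R,|J|=t}W(R\setminus J,J)$, so Lemma 1(3) applies. □

Set $\eta=1/(2\Lambda_1)$ and $d=\lceil2\Lambda_1\ln(k/\varepsilon)\rceil$. Let $\mathcal S$ be the linear operator that multiplies $\chi_U$ by $1-(1-e^{-\eta|U|})^k$. The next lemma reduces our task to estimating low-degree coefficients.

**Lemma 5.** *For any real functions $H_0,\dots,H_n$,*
$$\sum_i\|G_i-\mathcal SH_i\|_1\le6\varepsilon+\sum_i\|G_i^{\le d}-H_i\|_2.$$

*Proof.* Let $E_j$ average over coordinate $j$. Put $\mathcal L_j=\mathrm{Id}-E_j$ and $\mathcal L=\sum_j\mathcal L_j$. The operator $T_u=e^{-u\mathcal L}$ resamples each coordinate with probability $1-e^{-u}$, so it contracts $L_1$. We have
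$$\mathrm{Id}-\mathcal S=(\mathrm{Id}-T_\eta)^k,\qquad \mathrm{Id}-T_\eta=\int_0^\eta T_u\mathcal L\,du.$$
Hence $\|F-\mathcal SF\|_1\le\eta^k\|\mathcal L^kF\|_1$.

The $\mathcal L_j$ are commuting projections. So $\mathcal L^k$ is a combination of the products $\mathcal L_J=\prod_{j\in J}\mathcal L_j$, for $1\le|J|\le k$, with coefficients in $[0,k^k]$. Moreover $\mathcal L_JF=\prod_{j\in J}(p_j-x_j)\,\Delta_JF$, so $\|\mathcal L_JF\|_1\le\prod_{j\in J}(2p_j)\,\|\Delta_JF\|_1$. Lemma 4 now gives

$$\sum_i\|G_i-\mathcal SG_i\|_1\le(\eta k)^k\sum_{t=1}^k2^t\le2\varepsilon.$$

The multipliers of $\mathcal S$ lie in $[0,1]$, and above degree $d$ they are at most $ke^{-\eta d}\le\varepsilon$. Thus
$$\|\mathcal S(G_i-H_i)\|_1\le\varepsilon\|G_i\|_2+\|G_i^{\le d}-H_i\|_2.$$
Sum over $i$ and apply Lemma 4 again. □

It remains to show that few low-degree coefficients matter. Let $I(F)=\sum_j\|\Delta_jF\|_1$. The following lemma is proved in Appendix A.1.

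**Lemma 6.** *Suppose all $p_j\in[p,1-p]$ and $|F|\le1$. For $r\ge1$, let $\gamma_r=1/(5r-1)$ and $M_r=(12r/p)^{\lceil\log_2r\rceil}$. Then*
$$\sum_{|U|=r}|\widehat F(U)|^{2-2\gamma_r}\le M_r\,(1+I(F)).$$

**Theorem 2.** *Suppose all $p_j\in[p,1-p]$. There is an explicit $s=(1/p)^{O(\Lambda_1\log^3(1/\varepsilon))}$, independent of $n$ and $f$, with the following property. There are families $\mathcal T_i$ of at most $s$ subsets of $[n]\setminus i$, each of size at most $d$, such that*
$$\sum_i\Big(\sum_{|U|\le d,\ U\notin\mathcal T_i}\widehat{G_i}(U)^2\Big)^{1/2}\le9\varepsilon.$$

*Proof.* Let $b_i=\|G_i\|_4$, and ignore options with $b_i=0$. Lemma 4 gives

$$\sum_ib_i\le4,\qquad\sum_iI(G_i)\le1/p.\tag{5}$$

If $I(G_i)>b_i/(\varepsilon p)$, take $\mathcal T_i=\emptyset$. Each such option contributes at most $b_i$, and by (5) these contributions total at most $\varepsilon$.

For any other option, let $F_i=\min(1,\varepsilon G_i/b_i)$. Then $I(F_i)\le1/p$. Since $(z-a)_+^2\le z^4/a^2$ for $z\ge0$ and $a>0$,

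$$\|G_i-(b_i/\varepsilon)F_i\|_2\le\varepsilon b_i.$$

Put $M=2M_d/p$ and $\theta=(\varepsilon^4/(dM))^{5d}$. Let $\mathcal T_i$ consist of $\emptyset$ and the sets $U$ with $|U|\le d$ and $\widehat{F_i}(U)^2\ge\theta$. By Parseval's identity, $|\mathcal T_i|\le s:=1+\lceil1/\theta\rceil$. By Lemma 6,

$$\sum_{|U|\le d,\ U\notin\mathcal T_i}\widehat{F_i}(U)^2\le dM\,\theta^{1/(5d)}=\varepsilon^4.$$

Option $i$ therefore contributes at most $\varepsilon b_i+(b_i/\varepsilon)\varepsilon^2=2\varepsilon b_i$. These contributions total at most $8\varepsilon$.

Finally, $d=O(\Lambda_1\log(1/\varepsilon))$ and $\log d=O(\log(1/\varepsilon))$. Hence $\log s=O(d\log^2(1/\varepsilon)\log(1/p))$. □

## 4 Fourier-based Learning

### 4.1 Data Access Model

A *purchase* is a pair $(x,i)$ with $i$ drawn from $f(x)$, possibly $i=0$. An active learner chooses $x$, as in the sample oracle of Chierichetti et al. (2018). A passive learner receives independent assortments from $\mu$. An *exact query* returns the whole vector $f(x)$. Learners know $k$ and $\mu$, and must succeed with probability at least $2/3$. Running times count arithmetic operations.

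We use the following standard fact, proved in Appendix A.2.

**Fact 3.** *Let $(v_U)$ be a finite family of vectors. Suppose we have estimates within Euclidean distance $\tau$ for all $U$ in a set $\mathcal C$. Keep the $s$ estimates of largest norm, or all of them if there are fewer, and estimate every other vector by zero. For each $\mathcal T\subseteq\mathcal C$ with $|\mathcal T|\le s$, the total Euclidean error is at most*
$$\Big(\sum_{U\notin\mathcal T}\|v_U\|_2^2\Big)^{1/2}+3\tau\sqrt s.$$

### 4.2 Learning in Squared Error

**Theorem 3.** *Every $k$-regular choice function can be learned to $L_2$ error $\varepsilon$ under $\mu_{1/2}$ from $e^{O(\Lambda_2)}$ purchases on non-adaptively chosen assortments, in time $n\,e^{O(\Lambda_2)}$. The same sample bound holds for a passive learner.*

The costs can be estimated directly from purchases. Under $\mu_{1/4}$, we have $\Pr[x\cap J=T]=4^{-|J|}3^{|J\setminus T|}$. So for $1\le|J|\le k$, Lemma 1(1) gives

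$$\pi_J=-\,\mathbb E_{x\sim\mu_{1/4},\ i\sim f(x)}\Big[\mathbb 1(i\in J)\,(-1)^{|x\cap J|}\,3^{-|J\setminus x|}\Big].\tag{6}$$

**ALGORITHM 1: LearnByCost**

Set $B=6\cdot4^k/\varepsilon$, and let $s$ be the bound of Lemma 3 on $|\mathcal F(4B)|$, rounded up.

1. Observe $m_1=\lceil B\ln(20B)\rceil$ purchases under $\mu_{1/4}$. Let $Q$ be the set of products bought.
2. Observe $O(B^2m_1)$ further purchases under $\mu_{1/4}$. They define estimates $\tilde\pi_J$ through (6), and hence estimated costs $\tilde c(U)$. Treat $1/\tilde\pi_J$ as infinite if $\tilde\pi_J\le0$.
3. Start with $\Psi=\{\emptyset\}$. While possible, add a new set $U\cup j$ with $U\in\Psi$, $j\in Q$ and $\tilde c(U\cup j)\le2B$. Abort if $\Psi$ violates either bound of Lemma 3 for $\mathcal F(4B)$.
4. Observe $\lceil40s/\varepsilon\rceil$ purchases under $\mu_{1/2}$. For $U\in\Psi$, let $\tilde f(U)$ be the average of $\chi_U(x)e_i$, where $e_i$ is the $i$-th unit vector. Return $\sum_{U\in\Psi}\tilde f(U)\chi_U$.

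*Proof of Theorem 3.* At most $B$ products have $\pi_{\{j\}}\ge1/B$. With probability at least $19/20$, all of them lie in $Q$. The variable in (6) lies in $[-1,1]$, and $Q$ has at most $2^{m_1}$ subsets. By Hoeffding's inequality, with probability at least $19/20$, all the estimates $\tilde\pi_J$ with $J\subseteq Q$ are accurate to $1/(4B)$.

Assume both events. If $c(U)\le B$, then $U\subseteq Q$, and every term of the cost has $\tilde\pi_J\ge\frac34\pi_J$. So $\tilde c(U)\le2B$. Conversely, if $U\subseteq Q$ and $\tilde c(U)\le2B$, then every term has $\pi_J\ge\frac12\tilde\pi_J$. So $c(U)\le4B$. Since $\mathcal F(B)$ is closed under subsets,

$$\mathcal F(B)\subseteq\Psi\subseteq\mathcal F(4B).$$

By Lemma 2, the omitted Fourier weight is at most $\varepsilon/2$. The vectors averaged in step 4 have norm one, so the expected estimation error is at most $\varepsilon/40$. It is at most $\varepsilon/2$ with probability at least $19/20$.

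Finally, $B$, $s$ and the work needed to evaluate one cost are all $e^{O(\Lambda_2)}$. This proves the first assertion.

For a passive learner, let $w_j$ be the share of $j$ under $\mu_{1/2}$. By (4), $\sum_{U\ni j}\|\widehat f(U)\|_2^2$ is at most both $w_j$ and $8\pi_{\{j\}}^2$. It is therefore at most $3\sqrt{w_j}\,\pi_{\{j\}}$. So bases containing a product with $w_j<\varepsilon^2$ have total weight at most $3\varepsilon$.

With probability at least $19/20$, the set $Q$ of products bought in $O(\varepsilon^{-2}\log(2/\varepsilon))$ purchases contains every product with $w_j\ge\varepsilon^2$. Put $\tau=\sqrt{\varepsilon/s}$. An average of $m$ independent unit vectors has expected deviation at most $m^{-1/2}$. By McDiarmid's inequality, $O((|Q|+1)/\tau^2)$ more purchases estimate all $\widehat f(U)$ with $U\subseteq Q$ to within $\tau$, with probability at least $19/20$. Fact 3, with $\mathcal T=\mathcal F(B)\cap2^Q$, gives $L_2$ error $O(\varepsilon)$. Rescaling $\varepsilon$ changes $\Lambda_2$ by a constant factor. □

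### 4.3 Learning in Total Variation

**Theorem 4.** *Let $n\ge2$, $0<\varepsilon<1/3$ and $1\le k\le\ln(1/\varepsilon)$. A passive learner can learn every $k$-regular choice function to $L_1$ error $\varepsilon$ with the following resources.*

1. *Under any product distribution, $n^{O(\Lambda_1\log(1/\varepsilon))}$ purchases and time suffice.*
2. *If all $p_j\in[p,1-p]$, then $n\log n\,(1/p)^{O(\Lambda_1\log^3(1/\varepsilon))}$ purchases suffice. The running time is $n^2\log n\,(1/p)^{O(\Lambda_1^2\log^4(1/\varepsilon))}$.*

For $U\not\ni i$, we have $\widehat{G_i}(U)=\mathbb E[\mathbb 1(i\text{ is chosen})\,\chi_U(x)]$. Let $\tilde G_i(U)$ be the corresponding average over $m$ purchases. The algorithm for part 2 is as follows.

**ALGORITHM 2: LearnEachOption**

Take $d$ and $s$ from Section 3.3. Set $\kappa=p^{-d}$ and $Z=\lceil\kappa\sqrt s/(p\varepsilon)\rceil$.

1. For each option $i$, let $Q_i$ contain the $Z$ products $j\ne i$ with largest $\tilde G_i(\{j\})$, or all of them if there are fewer.
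2. Among the sets $U\subseteq Q_i$ with $|U|\le d$, keep the $s$ with largest $|\tilde G_i(U)|$. Let $H_i$ be the sum of $\tilde G_i(U)\chi_U$ over the sets kept.
3. Return $h_0=\mathcal SH_0$ and $h_i=(x_i/p_i)\,\mathcal SH_i$ for $i\ge1$.

*Proof of Theorem 4.* The hypothesis in step 3 has $L_1$ error $\sum_i\|G_i-\mathcal SH_i\|_1$. By Lemma 5, it suffices to prove

$$\sum_i\|G_i^{\le d}-H_i\|_2=O(\varepsilon)\tag{7}$$

and then rescale $\varepsilon$.

For part 1, let $H_i$ use all the estimates of degree at most $d$. Each has variance at most $1/m$. The left side of (7) thus has expectation at most $(n+1)^{1+d/2}/\sqrt m$, and $m=n^{O(d)}$ suffices.

For part 2, let $w_i=\mathbb E_\mu f_i$ and $\ell=(d+1)\ln(n+1)$, and take $m\ge(n+1)\ell$. All bases of degree at most $d$ satisfy $|\chi_U|\le\kappa$. By Bernstein's inequality and a union bound, with probability at least $9/10$, every estimate for every option $i$ has error at most

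$$\tau_i=O\big(\kappa\sqrt{w_i\ell/m}+\kappa\ell/m\big).$$

Since $\sum_iw_i=1$, we have $\sum_i\tau_i=O(\kappa\sqrt{n\ell/m})$.

Next we bound the loss in step 1. Since $G_i$ is non-increasing, (2) gives $\widehat{G_i}(\{j\})=\sigma_j\|\Delta_jG_i\|_1$. These coefficients are nonnegative and sum to at most $I(G_i)$. Hence every $j\notin Q_i$ has $\widehat{G_i}(\{j\})\le I(G_i)/Z+2\tau_i$. For such $j$, and any $U\ni j$ of size at most $d$, (2) also gives

$$|\widehat{G_i}(U)|=\big|\mathbb E[\sigma_j\Delta_jG_i\cdot\chi_{U\setminus j}]\big|\le\kappa\big(I(G_i)/Z+2\tau_i\big).$$

Apply Fact 3 to the members of $\mathcal T_i$ contained in $Q_i$. By Theorem 2 and (5), the left side of (7) is at most

$$9\varepsilon+\frac{\kappa\sqrt s}{pZ}+5\kappa\sqrt s\sum_i\tau_i.$$

This is $O(\varepsilon)$ for $m=\lceil(n+1)\ell s\kappa^4/\varepsilon^2\rceil$. Each purchase updates at most $n$ estimates in step 1 and at most $(Z+1)^d$ in step 2, which gives the running time. □

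To obtain a choice function in either theorem, replace $h(x)$ by a nearest probability vector on $x\cup0$ in the relevant norm. This does not increase the $L_2$ error, and it at most doubles the $L_1$ error.

## 5 Lower Bounds

### 5.1 A Family of Regular Models

Fix disjoint nonempty sets of products $Y$ and $A$, a number $\rho\in(0,1)$, and a function $\xi:2^Y\to\mathbb R$. Define $f^{A,\xi}$ as follows, writing $y=x\cap Y$.

A customer inspects the products of $y$ in increasing order. She buys each with probability $1-\rho$, and stops at her first purchase. The remaining probability $\rho^{|y|}$ is split into

$$u^\pm(y)=\tfrac12\rho^{|y|}\pm\xi(y).$$

The mass $u^+$ buys the first product of $x\cap A$, or nothing if there is none. The mass $u^-$ buys nothing.

**Lemma 7.** *The function $f^{A,\xi}$ is a $k$-regular choice function if*

$$|\Delta_J\xi(y)|\le\tfrac12\rho^{|y|}(1-\rho)^{|J|}\quad\text{for all disjoint }y,J\subseteq Y\text{ with }|J|\le k.\tag{8}$$

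*In particular, let $d\ge k$, $\rho=1-k/(2d)$ and $\delta=(k/(22d))^k$. Then (8) holds whenever $|\xi|\le\delta$ and $\xi$ vanishes on sets of size greater than $d$.*

*Proof.* The coordinates in $Y$ are those of a ranking model. Every other coordinate is a sum of terms $r(x\cap A)\,u^\pm(y)$, where $r$ is a coordinate of a ranking model on $A$ or the constant one. Differences of such a term factor over the two disjoint sets of variables. The relevant differences of $r$ are nonnegative. Those of $u^\pm$ are nonnegative by (8), because $\Delta_J\rho^{|y|}=\rho^{|y|}(1-\rho)^{|J|}$.

For the last assertion, the left side of (8) vanishes when $|y|>d$. Otherwise it is at most $(k/(11d))^k$. The right side is then at least $\frac12e^{-k}(k/(2d))^k$, and $11>4e$. □

### 5.2 Squared Error

**Theorem 5.** *Let $\varepsilon\le200^{-2k}$, $d=2\lfloor\Lambda_2/200\rfloor$, $n>d$ and $\mu=\mu_{1/2}$. Learning $k$-regular functions to $L_2$ error $\varepsilon$ requires more than $2^{d-1}$ queries, even if they are exact and adaptive. Approximating them to this error requires, in the worst case, degree greater than $d$ and sparsity greater than $2^{d-2}$.*

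*Proof.* Use Lemma 7 with $Y=[d]$ and $A=\{a\}$, where $a=d+1$. Then $d\ge k$, $\delta^2>20\varepsilon$, and

$$f_a(x)=x_a\big(\tfrac12\rho^{|y|}+\xi(y)\big).$$

Choose the values $\xi(y)=\pm\delta$ independently and uniformly. A query reveals at most one of them. A hypothesis $h$ defines a guess for the sign of $\xi(y)$, namely the sign of the average of $h_a-\frac12\rho^{|y|}$ over $\{x:x\cap Y=y,\ a\in x\}$. By Jensen's inequality, each wrong guess contributes at least $2^{-d-1}\delta^2$ to the error.

After $2^{d-1}$ queries, at least $2^{d-1}$ signs are unseen. With probability at least $1/2$, at least half of them are guessed wrongly. The error is then at least $\delta^2/8>\varepsilon$.

For the remaining claims, note that $\rho^{|y|}$ has nonnegative Fourier coefficients. So $|\widehat{f_a}(U\cup a)|\ge\widehat\xi(U)/2$ for $U\subseteq Y$. Taking $\xi=\delta\chi_Y$ gives a coefficient of degree $d+1$ whose square exceeds $\varepsilon$.

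Now take $\xi$ to be $\pm\delta$ times the inner product function on $Y$, with the sign chosen so that at least half of its coefficients are positive. Then $2^{d-1}$ coefficients of $f_a$ have square at least $2^{-d}\delta^2/4$. Every $2^{d-2}$-sparse function has error at least $\delta^2/16>\varepsilon$. □

If $k\le\ln(1/\varepsilon)$ but $\varepsilon>200^{-2k}$, then $\Lambda_2\le200\ln(1/\varepsilon)$. In this range we use the standard bound of $\Omega(1/\varepsilon)$ samples for estimating one purchase probability. Together with Theorem 3, this gives the following.

**Corollary 1.** *For all sufficiently small $\varepsilon$, all $1\le k\le\ln(1/\varepsilon)$ and all $n\ge\Lambda_2$, the optimal number of purchases for $L_2$ error $\varepsilon$ under the uniform distribution is*
$$\exp\big(\Theta(k\,\varepsilon^{-1/(2k)})\big).$$
*The constants are absolute, and the statement holds for both active and passive learners.*

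### 5.3 Total Variation

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds. If $\varepsilon\le c^k$, $p\le1/2$ and $n\ge\Lambda_1/p$, then learning $k$-regular functions to $L_1$ error $\varepsilon$ under $\mu_p$ requires $n\,(1/p)^{\Omega(\Lambda_1)}$ purchases, even for an adaptive learner. In particular, for $n\ge\Lambda_1^2$, the choice $p=\Lambda_1/n$ gives the bound $n^{\Omega(\Lambda_1)}$.*

*Proof.* Let $d=\lfloor\Lambda_1/400\rfloor$, and choose $c$ so that $d\ge100k$. With $\rho$ and $\delta$ as in Lemma 7, we have $\delta>16\varepsilon$.

Take $|Y|=\lceil d/(2p)\rceil\le n/2$. Call $y\subseteq Y$ *typical* if $d/4\le|y|\le d$, and let $\nu(y)=\Pr[x\cap Y=y]$. By Chebyshev's inequality, the typical sets have total probability at least $1/2$. Each has $\nu(y)\le p^{d/4}$.

Outside $Y$, choose $N=\lfloor np/4\rfloor\ge np/8$ disjoint groups $A_1,\dots,A_N$ of size $\lceil1/p\rceil$. An assortment meets each group with probability at least $1/2$. Let $\xi_g(y)=\pm\delta$ be independent and uniform for typical $y$, and zero otherwise. The mixture

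$$f^\xi=\frac1N\sum_{g=1}^Nf^{A_g,\xi_g}$$

is $k$-regular.

Fix a hypothesis $h$. Guess the sign of $\xi_g(y)$ from the conditional mean of $N\sum_{a\in A_g}h_a-\frac12\rho^{|y|}$, given $x\cap Y=y$ and $x\cap A_g\ne\emptyset$. By the triangle inequality, the $L_1$ error is at least

$$\frac\delta2\sum_{g}\ \sum_{y\text{ typical}}\frac{\nu(y)}N\,\mathbb 1(\text{the guess for }\xi_g(y)\text{ is wrong}).$$

The indicators are independent fair bits. Their weights sum to a number in $[1/2,1]$, and each weight is at most $p^{d/4}/N$. Error at most $\varepsilon$ forces the weighted sum below $1/8$. By Hoeffding's inequality, this has probability at most $\exp(-Np^{-d/4}/32)$.

Let $f^0$ be the model with $\xi=0$. By (8), $f^\xi\le2f^0$ in every coordinate. So any transcript of $m$ adaptive purchases is at most $2^m$ times as likely under $f^\xi$ as under $f^0$. Under $f^0$, the hypothesis is independent of $\xi$. The average success probability is therefore at most

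$$2^m\exp(-Np^{-d/4}/32).$$

Success with probability $2/3$ requires $m\ge np^{1-d/4}/256-1=n\,(1/p)^{\Omega(d)}$. □

### 5.4 Arbitrary Assortment Distributions

**Proposition 2.** *For every $k$ there is an $\varepsilon_k>0$ with the following property. For large $n$, there is an assortment distribution under which learning $k$-regular functions to $L_1$ error $\varepsilon_k$ requires $2^{\Omega(n)}$ exact queries.*

*Proof.* Let $N=n-1$, $Y=[N]$, $A=\{n\}$ and $\rho=1-1/N$. By the Gilbert–Varshamov bound, there is a family $\mathcal C$ of $2^{\Omega(n)}$ subsets of $Y$ with pairwise Hamming distances at least $N/4$. Fix a smooth $\varphi$ with $\varphi(0)=1$ and support in $[-1/10,1/10]$. With independent uniform signs $\zeta_z$, put

$$\xi(y)=\delta_k\sum_{z\in\mathcal C}\zeta_z\,\varphi(|y\triangle z|/N).$$

For $N>20k$ and $|J|\le k$, at most one $z$ contributes to $\Delta_J\xi(y)$. Hence
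$$|\Delta_J\xi(y)|\le\delta_k\|\varphi^{(|J|)}\|_\infty N^{-|J|}.$$
Since $\rho^{|y|}\ge1/4$, condition (8) holds for some $\delta_k>0$ depending only on $k$.

Let the assortment be uniform on $\{z\cup n:z\in\mathcal C\}$. Each query reveals at most one sign. As in Theorem 5, after $|\mathcal C|/2$ queries the error is at least $\delta_k/4$ with probability at least $1/2$. Take $\varepsilon_k=\delta_k/5$. □

## 6 Conclusion

Arbitrary choice functions cannot be learned from few purchases, but regular ones can when products are offered independently. Each further order of the Block–Marschak inequalities lowers the exponent of $1/\varepsilon$ by an amount that our bounds identify.

Two gaps remain. In total variation, the upper and lower bounds differ by powers of $\log(1/\varepsilon)$ in the exponent and by a factor $\log n$. Also, the running time in Theorem 4(2) has $\Lambda_1^2$ in the exponent, while the sample size has only $\Lambda_1$.

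## Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 6

Write $N_r(F)$ for the sum in the lemma. We use induction on $r$, for all numbers of variables at once. For $r=1$, we have $|\widehat F(\{j\})|^{3/2}\le|\widehat F(\{j\})|\le\|\Delta_jF\|_1$.

Let $r\ge2$, $a=\lfloor r/2\rfloor$ and $b=\lceil r/2\rceil$. Fix $A\subseteq[n]$. Let $S$ range over the $a$-subsets of $A$, and $T$ over the $b$-subsets of its complement. Define

$$v_{ST}=\widehat F(S\cup T)^2,\qquad v_S=\sum_Tv_{ST},\qquad v'_T=\sum_Sv_{ST}.$$

Then $\sum_{S,T}v_{ST}\le1$. The numbers $\alpha=\gamma_r/\gamma_a$ and $\beta=\gamma_r/\gamma_b$ satisfy $\alpha+\beta+\gamma_r=1$. Whenever $v_{ST}>0$,

$$v_{ST}^{1-\gamma_r}=\big(v_{ST}\,v_S^{-\gamma_a}\big)^\alpha\big(v_{ST}\,(v'_T)^{-\gamma_b}\big)^\beta\big(v_Sv'_T\big)^{\gamma_r}.$$

Apply the weighted arithmetic–geometric mean inequality and sum. This gives

$$\sum_{S,T}v_{ST}^{1-\gamma_r}\le\alpha\sum_Sv_S^{1-\gamma_a}+\beta\sum_T(v'_T)^{1-\gamma_b}+\gamma_r.\tag{9}$$

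Let $F_z$ be the function on $A$ obtained by fixing the other coordinates to $z$, and let $g_S(z)=\widehat{F_z}(S)$. Then $\widehat{g_S}(T)=\widehat F(S\cup T)$, so $v_S=\|g_S^{=b}\|_2^2$.

Apply Fact 2 with $q=2-2\gamma_a$. We have $\gamma_a\le1/4$, and $b\gamma_a\le1/2$ because $b\le2a$. Therefore

$$v_S^{1-\gamma_a}\le(1-2\gamma_a)^{-b}\,p^{-b\gamma_a}\,\mathbb E_z|g_S(z)|^q\le\frac8p\,\mathbb E_z|g_S(z)|^q.$$

Sum over $S$. The induction hypothesis and $\mathbb E_zI(F_z)\le I(F)$ give

$$\sum_Sv_S^{1-\gamma_a}\le\frac8p\,\mathbb E_zN_a(F_z)\le\frac8pM_b(1+I(F)).$$

Exchanging the two sides gives the same bound for $\sum_T(v'_T)^{1-\gamma_b}$. So the right side of (9) is at most $(8/p)M_b(1+I(F))$.

Now choose $A$ uniformly at random. A fixed $r$-set meets $A$ in exactly $a$ elements with probability $\binom ra2^{-r}\ge1/(r+1)$. Averaging (9) gives

$$N_r(F)\le\frac{8(r+1)}pM_b(1+I(F))\le M_r(1+I(F)).$$

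The last step uses $8(r+1)\le12r$ and $\lceil\log_2b\rceil=\lceil\log_2r\rceil-1$. □

### A.2 Proof of Fact 3

Let $\mathcal K$ be the set of indices kept. The error on $\mathcal K$ is at most $\tau\sqrt s$. Match each $U\in\mathcal T\setminus\mathcal K$ to a distinct $U'\in\mathcal K\setminus\mathcal T$. The selection rule gives $\|v_U\|_2\le\|v_{U'}\|_2+2\tau$. By the triangle inequality, the Euclidean norm of the family outside $\mathcal K$ exceeds its norm outside $\mathcal T$ by at most $2\tau\sqrt s$. □
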